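\documentclass{article}
\usepackage{geometry}
\usepackage{indentfirst}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}

\DeclareMathOperator{\GW}{GW}
\DeclareMathOperator{\SBM}{SBM}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Fcw}{F_{\mathrm{CW}}}
\newcommand{\Fsk}{F_{\mathrm{SK}}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\numberwithin{equation}{section}

\title{Two Phase Transitions for $k$-Nearest Neighbors\\ in Gromov--Wasserstein Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Gromov--Wasserstein (GW) distance is used to classify graphs by their structure. We determine how strong that structure must be before the GW $k$-nearest neighbors classifier detects it, in the basic problem of telling an Erd\H{o}s--R\'enyi graph of density $p\neq 1/2$ from a two-community block model with edge probabilities $p\pm\Delta$. On $n$ nodes, the Bayes risk tends to zero once $\Delta\gg n^{-1/2}$. We prove that, with at most polynomially many training graphs and polylogarithmic $k$, the classifier has two sharp thresholds, both much higher. Its risk tends to $1/2$ below an explicit threshold of order $(n\log n)^{-1/4}$, and to $0$ above an explicit threshold of order $(\log n)^{-1/2}$. Between them it tends to $1/4$, as long as edge counts are uninformative. The thresholds are the critical points of the Curie--Weiss and Sherrington--Kirkpatrick models, whose free energies appear in the expansion of the GW distance between two independent graphs. Below criticality we determine this distance beyond the scale of its fluctuations, and find that to this precision it depends only on the two edge counts. This also gives central limit theorems for the GW distance and for the maximum overlap of two independent dense random graphs.
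\end{abstract}

\section{Introduction}
The Gromov--Wasserstein distance of M\'emoli \cite{Memoli} compares two metric measure spaces by searching for a coupling that distorts distances as little as possible. Graphs are examples of such spaces, so a graph can be classified by a majority vote among its $k$ nearest neighbors in this distance. Hohmeier, Fraiman and Moosm\"uller \cite{HFM} proposed this classifier, called GW-$k$-NN, and studied its universal consistency. Part of their motivation is that a small GW distance can be read as structural similarity.

One of their experiments raises a question that consistency cannot answer. They classify Erd\H{o}s--R\'enyi graphs against stochastic block models of the same density. With strong communities GW-$k$-NN is perfect. With weaker communities its accuracy is $62\%$, although a kernel method reaches $96.5\%$ on the same data. How strong must the structure of a graph be for its nearest neighbors to share it? We answer this question for large graphs in the model of that experiment.

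\subsection{Notation and Definitions}
Graphs have node set $[n]$, with $n$ even and $n\to\infty$. The letter $e$ denotes one of the $M=\binom n2$ pairs of distinct nodes, and $|G|$ is the number of edges of $G$. We write $\Pi_n$ for the set of doubly stochastic matrices, and identify $\pi\in S_n$ with the matrix that has ones at $(i,\pi i)$.

\begin{Def}
Fix $q\in[1,\infty)$. Let $d_G$ be either the shortest path distance of $G$ (equal to $n$ between components) or its adjacency matrix. With uniform measures on the nodes,
\[
\GW_q^q(G,G')=\frac1{n^2}\min_{P\in\Pi_n}\sum_{i,j,i',j'}|d_G(i,i')-d_{G'}(j,j')|^q\,P_{ij}P_{i'j'}.
\]
\end{Def}
Both choices of $d_G$ are used in \cite{HFM}. Our results hold for both, and for every $q$.

\begin{Def}
Fix $p\in(0,1)$ and put $v=p(1-p)$. Let $\xi\in\{\pm1\}^n$ satisfy $\sum_i\xi_i=0$. Under $\SBM(\Delta)$, each pair $\{i,j\}$ is an edge independently with probability $p+\Delta\xi_i\xi_j$. Thus $\SBM(0)$ is the Erd\H{o}s--R\'enyi model. The parameter $\Delta\ge0$ may depend on $n$, and we always assume $\limsup\Delta<\min(p,1-p)$.
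\end{Def}

In our classification problem the label $Y$ is uniform on $\{0,1\}$. The graph has law $\SBM(0)$ if $Y=0$ and $\SBM(\Delta)$ if $Y=1$. We train GW-$k$-NN on $N$ independent labeled graphs, breaking distance ties in any way. Let $\err_y$ be the probability that it misclassifies an independent test graph of class $y$. Its expected risk is $(\err_0+\err_1)/2$.

We separate the contribution of the edge counts by defining the \emph{alignment score} $H^*=H^*(G,G')$ through
\begin{equation}\label{eq:score}
\frac{n^2}{2}\GW_q^q(G,G')=2p^2M+(1-2p)\bigl(|G|+|G'|\bigr)-2H^*.
\end{equation}
The following thresholds and scales are used throughout:
\begin{gather*}
\Delta_1=\frac{\sqrt{v/2}}{(n\log n)^{1/4}},\qquad
\Delta_2=\frac{\sqrt v}{2\sqrt{\log n}},\\
T_n=v\sqrt{2M\log n!}+\frac{(1-2p)^2}{3}\log n!,\qquad
\omega_n=\frac{v\,n^{3/2}}{2\sqrt{\log n}}.
\end{gather*}
Let $I(m)=\frac{1+m}2\log(1+m)+\frac{1-m}2\log(1-m)$, so that $I(m)\geq m^2/2$. The Curie--Weiss and Sherrington--Kirkpatrick free energies are
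\begin{gather*}
\Fcw(\lambda)=\max_{|m|\le1}\Bigl(\frac{\lambda m^2}2-I(m)\Bigr),\\
\Fsk(\beta)=\lim_{n\to\infty}\frac1n\Ex\log\Bigl[2^{-n}\sum_{y\in\{\pm1\}^n}\exp\Bigl(\frac{\beta}{\sqrt n}\sum_{i<j}g_{ij}y_iy_j\Bigr)\Bigr],
\end{gather*}
where the $g_{ij}$ are independent standard Gaussians. The first is zero for $\lambda\le1$ and positive for $\lambda>1$. The second limit exists \cite{GT} and is given by the Parisi formula \cite{TalParisi}. It equals $\beta^2/4$ for $\beta\le1$ \cite{ALR} and is strictly smaller than $\beta^2/4$ for $\beta>1$ \cite{Comets}.

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-C})$ for every $C$. Saying that a random quantity is $o(x_n)$ w.o.p.\ means that, for each fixed $\eta>0$, its absolute value is at most $\eta x_n$ w.o.p. Constants $c,C>0$ may change from line to line and may depend on fixed parameters. Inequalities are asserted for large $n$.

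\subsection{Main Results}

\begin{Thm}\label{thm:risk}
Let $p\ne1/2$ and $\varepsilon>0$. Suppose that $k$ is odd, $k\le(\log n)^{O(1)}$, $N\le n^{O(1)}$ and $N/k\to\infty$.
\begin{enumerate}
\item If $\Delta\le(1-\varepsilon)\Delta_1$, then $\err_0\to1/2$ and $\err_1\to1/2$.
\item If $(1+\varepsilon)\Delta_1\le\Delta\le(1-\varepsilon)\Delta_2$, then $\err_1\to0$. If also $k\Delta^2\log N\to0$, then $\err_0\to1/2$.
\item If $\Delta\ge(1+\varepsilon)\Delta_2$, then $\err_0\to0$ and $\err_1\to0$.
\end{enumerate}
In contrast, the Bayes risk tends to $0$ whenever $\Delta\sqrt n\to\infty$.
\end{Thm}

The limiting accuracies in the three phases are thus $50\%$, $75\%$ and $100\%$. The extra condition in part 2 ensures that the $k$ most extreme edge counts in the training set say nothing about their labels. It is automatic if $\Delta\le n^{-c}$ or if $k\log N=o(\log n)$. The hypotheses allow $k/N\to0$ and $k/\log N\to\infty$, the standard conditions for strong consistency. Even so, for $n^{-1/2}\ll\Delta\le(1-\varepsilon)\Delta_1$ the classes are asymptotically perfectly separable, and GW-$k$-NN does no better than a coin flip.

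Theorem~\ref{thm:risk} rests on two results about the distance itself. They hold for every $p\in(0,1)$, and in both $G$ and $G'$ are independent.

\begin{Thm}\label{thm:free}
The following hold w.o.p.
\begin{enumerate}
\item If $G,G'\sim\SBM(\Delta)$ and $(\Delta/\Delta_1)^2\to\lambda\in[0,\infty)$, then
\[H^*=T_n+\Fcw(\lambda)\,\omega_n+o(\omega_n).\]
\item If $G\sim\SBM(\Delta)$, $G'\sim\SBM(0)$ and $\Delta/\Delta_2\to\beta\in[0,\infty)$, then
\[H^*=T_n-\bigl(\beta^2/4-\Fsk(\beta)\bigr)\,\omega_n+o(\omega_n).\]
\end{enumerate}
\end{Thm}

So two block models move closer together at $\Delta_1$, and a block model moves away from an Erd\H{o}s--R\'enyi graph at $\Delta_2$. This does not yet show that the classifier fails below the thresholds, because the edge counts in \eqref{eq:score} fluctuate on the much smaller scale $n$. The next theorem goes beyond that scale.

\begin{Thm}\label{thm:fine}
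Let $\varepsilon>0$, and suppose that either
\begin{enumerate}
\item[(I)] $G\sim\SBM(0)$ and $G'\sim\SBM(\Delta)$ with $\Delta\le(1-\varepsilon)\Delta_2$, or
\item[(II)] $G,G'\sim\SBM(\Delta)$ with $\Delta\le(1-\varepsilon)\Delta_1$.
\end{enumerate}
Then, for a constant $c>0$, w.o.p.
\[
|H^*-T_n|\le n\,\e^{-c\sqrt{\log n}}.
\]
\end{Thm}

The proofs show that all three theorems remain true when couplings are restricted to permutations, that is, for the edit distance. Let $O_n$ be the largest number of common edges of $G$ and a relabeling of $G'$. By \eqref{eq:score} and the central limit theorem for edge counts, in cases (I) and (II) we obtain
\[
\frac{\frac{n^2}2\GW_q^q(G,G')-2vM+2T_n}{n}\Rightarrow\mathcal N\bigl(0,(1-2p)^2v\bigr),\qquad
\frac{O_n-p^2M-T_n}{n}\Rightarrow\mathcal N(0,p^2v).
\]

\subsection{Related Work}
Consistency of $k$-NN for transport distances is studied in \cite{Ponnoprat,HFM}, and Pestov \cite{Pestov} completed the characterization of the complete separable metric spaces in which it holds universally. Those results fix the distribution and let $N\to\infty$. Here the graphs grow with the sample, and we use no consistency theorem. The failure in Theorem~\ref{thm:risk} is a form of hubness \cite{Hubs}: the same few training graphs are nearest to most test graphs.

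The closest earlier results concern $O_n$ for two Erd\H{o}s--R\'enyi graphs. The order of magnitude of the relative discrepancy of two such graphs was found by Ma, Naves and Sudakov \cite{MNS} and by Bollob\'as and Scott \cite{BS}. Du, Gong and Huang \cite{DGH} proved that $O_n-p^2M=(1+o(1))\,p\,n^{3/2}\sqrt{\log n}$ for $\sqrt{\log n/n}\ll p\ll1$, leaving constant $p$ aside. Sparser graphs are treated in \cite{DDG,DGH} and regular graphs in \cite{DM}. For constant $p$, Theorem~\ref{thm:fine} has error $o(n)$ in place of the first-order error $o(n^{3/2}\sqrt{\log n})$. It also covers block models and fractional couplings. We know of no earlier result on either transition.

Several of our tools have precedents. The rounding in Section~\ref{sec:round} adapts the merging of matchings of Arora, Frieze and Kaplan \cite{AFK} and swap rounding \cite{CVZ}. Multiplicative comparisons of couplings with permutations \cite{Pikhurko,BGG} are too coarse for our purpose. Section~\ref{sec:free} compares the problem with Derrida's random energy model \cite{Derrida}, and combines a second moment bound with concentration, as in \cite{Frieze,DGH}. Section~\ref{sec:fine} uses the likelihood ratio of correlated random graphs, whose truncated second moment was studied by Wu, Xu and Yu \cite{WXY}, and a tilt halfway between two laws that is familiar from planted matching \cite{DWXY}. The use of nearly orthogonal solutions to improve a lower tail bound follows an idea of Talagrand \cite[Section 2.2]{TalBook}. The main new estimate is Lemma~\ref{lem:gap}, which controls both clusters of good permutations and fractional couplings.

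\subsection{Outline}
Section~\ref{sec:round} compares couplings with permutations. Theorem~\ref{thm:free} is proved in Section~\ref{sec:free}, Theorem~\ref{thm:fine} in Section~\ref{sec:fine}, and Theorem~\ref{thm:risk} in Section~\ref{sec:risk}. Section~\ref{sec:num} returns to the experiment of \cite{HFM}. We freely use the inequalities of Hoeffding, Bernstein and McDiarmid \cite{BLM}, and the classical limit theorems for sums of bounded independent variables \cite{Petrov}.

\section{Rounding Couplings to Permutations}\label{sec:round}

In this section we write $H^*$ as the maximum of an approximately quadratic function on $\Pi_n$, and join every coupling to a permutation by a path along which little is lost.

Let $G\sim\SBM(\Delta_a)$ and $G'\sim\SBM(\Delta_b)$. Define symmetric matrices $a,b$ with zero diagonal by $a_e=\one_{\{e\in G\}}-p$ and $b_e=\one_{\{e\in G'\}}-p$. Put $\mu=\Ex a$, $\nu=\Ex b$ and $\tilde a=a-\mu$. We have
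\begin{equation}\label{eq:square}
a_e^2=v+(1-2p)a_e,\qquad v_e:=\Var a_e=v+(1-2p)\mu_e-\Delta_a^2,
\end{equation}
and likewise for $b$. Using the Frobenius inner product, set
\[
H(P)=\tfrac12\langle a,PbP^\top\rangle,\qquad L_\pi(P)=\langle a\pi b,P-\pi\rangle,\qquad h(P,\pi)=n-\langle P,\pi\rangle .
\]
Then $H(\pi)=\sum_ea_eb_{\pi e}$ and
\begin{equation}\label{eq:taylor}
H(P)=H(\pi)+L_\pi(P)+H(P-\pi).
\end{equation}
On $\Pi_n$ the function $h(\cdot,\pi)$ is affine and equals half the entrywise $\ell^1$ distance to $\pi$. On permutations it is the Hamming distance.

\begin{Lem}\label{lem:reduce}
W.o.p., $H^*=\max_{P\in\Pi_n}\hat H(P)$ for a function $\hat H$ that satisfies $|\hat H(P)-H(P)|\le C\,h(P,\pi)$ for all $P\in\Pi_n$ and $\pi\in S_n$.
\end{Lem}
\begin{proof}
W.o.p.\ both graphs have diameter at most $2$. Then $|d_G(i,i')-d_{G'}(j,j')|^q$ is bounded, and it equals $(a_{ii'}-b_{jj'})^2$ unless exactly one of $i=i'$ and $j=j'$ holds. The exceptional terms have total weight $2(n-\|P\|^2)\le4h(P,\pi)$. Finally,
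\[
\sum(a_{ii'}-b_{jj'})^2P_{ij}P_{i'j'}=\|a\|^2+\|b\|^2-4H(P),\qquad \|a\|^2=2(1-2p)|G|+2p^2M.
\]
Compare with \eqref{eq:score}.
\end{proof}

A \emph{partial permutation} of size $r$ is a $0$--$1$ matrix with $r$ ones, no two in the same row or column. Call $(a,b)$ \emph{regular} if, for all partial permutations $Z,Z'$ of sizes $r,r'$,
\[
|\langle a,ZbZ'^\top\rangle|\le\sqrt{rr'(r+r')}\,\log n .
\]

\begin{Lem}\label{lem:regular}
Let $a,b$ be random symmetric matrices with zero diagonal and entries in $[-1,1]$. Suppose that the pairs $(a_e,b_e)$ are independent and that $|\Ex a_eb_{e'}|\le C\sqrt{\log n/n}$ for all $e,e'$. Then $(a,b)$ is regular w.o.p. Every regular pair satisfies
\begin{equation}\label{eq:quad}
|H(P-\pi)|\le4\,h(P,\pi)^{3/2}\log n\qquad(P\in\Pi_n,\ \pi\in S_n).
\end{equation}
\end{Lem}
\begin{proof}
The sum $\langle a,ZbZ'^\top\rangle$ has $rr'$ terms, and each $(a_e,b_e)$ enters at most four of them. Its mean is of smaller order than the asserted bound. By McDiarmid's inequality the bound fails with probability at most $2\exp(-c(r+r')\log^2n)$, while there are at most $n^{2(r+r')}$ choices of $Z,Z'$.

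For \eqref{eq:quad}, use Birkhoff's theorem to write $P=\sum_j\lambda_j\sigma_j$. Each $\sigma_j-\pi$ is a difference of two partial permutations of size $h_j=h(\sigma_j,\pi)$. Hence
\[
|H(P-\pi)|\le2\log n\sum_{j,l}\lambda_j\lambda_l\bigl(h_j\sqrt{h_l}+h_l\sqrt{h_j}\bigr),
\]
and Jensen's inequality finishes the proof.
\end{proof}

\begin{Lem}\label{lem:round}
Let $(a,b)$ be regular and $P\in\Pi_n$. There is a finite sequence in $\Pi_n$, starting at $P$ and ending at a permutation, whose consecutive terms differ in at most $2\sqrt n$ rows and along which $H\ge H(P)-Cn^{5/4}\log n$.
\end{Lem}
\begin{proof}
We merge the terms of a Birkhoff decomposition one at a time. Suppose that the terms merged so far form $\Lambda\tau$, with $\tau\in S_n$, and that the next term is $\lambda\sigma$.

First cut the cycles of $\tau^{-1}\sigma$ into cycles of length at most $\lceil\sqrt n\rceil$. This changes $\sigma$ in at most $2\sqrt n$ rows. If the current matrix changes from $P_1$ to $P_2$, then
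\[
H(P_2)-H(P_1)=\bigl\langle a,(P_2-P_1)\,b\,\tfrac12(P_1+P_2)^\top\bigr\rangle .
\]
Here $(P_2-P_1)/\lambda$ is a difference of partial permutations of size at most $2\sqrt n$, and $\frac12(P_1+P_2)$ is an average of permutations. By regularity the loss is at most $C\lambda n^{5/4}\log n$.

Next treat the cycles in turn. Let $Z$ be the restriction of $\sigma-\tau$ to the rows of a cycle of length $\ell$. We may make $\tau$ agree with $\sigma$ there, which adds $\Lambda Z$ to the current matrix, or make $\sigma$ agree with $\tau$, which adds $-\lambda Z$. The two changes in $H$, averaged with weights proportional to $\lambda$ and $\Lambda$, give $\Lambda\lambda H(Z)$. By \eqref{eq:quad}, the better choice loses at most $4\lambda\ell^{3/2}\log n$. Over all cycles this is at most $C\lambda n^{5/4}\log n$. The two permutations now coincide. The weights $\lambda$ sum to at most one, which proves the lemma.
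\end{proof}

These lemmas show that if $\Delta_a\Delta_b=O(n^{-1/2})$, then w.o.p.
\begin{equation}\label{eq:coarse}
\max_\pi H(\pi)\le H^*\le\max_\pi H(\pi)+Cn^{5/4}\log n.
\end{equation}
The first inequality holds w.o.p.\ without this restriction.

\section{Free Energy Expansions of the GW Distance}\label{sec:free}

In this section we prove Theorem~\ref{thm:free}. We condition on $b$ and split
\[
H(\pi)=\bar H(\pi)+\tilde H(\pi),\qquad \bar H(\pi)=\sum_e\mu_eb_{\pi e},\qquad \tilde H(\pi)=\sum_e\tilde a_eb_{\pi e}.
\]
Maximizing the noise $\tilde H$ turns out to put $\bar H$ at inverse temperature
\begin{equation}\label{eq:gamma}
\gamma=(1+o(1))\frac{n}{\omega_n}=(1+o(1))\frac2v\sqrt{\frac{\log n}n}.
\end{equation}
In this section $\gamma$ may be any sequence satisfying \eqref{eq:gamma}.

\subsection{A Random Energy Model for Permutations}
Hoeffding's inequality and a union bound give, w.o.p.,
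\begin{equation}\label{eq:cut}
\Bigl|\sum_{i<j}y_iy_j(b_{ij}-\nu_{ij})\Bigr|\le n^{3/2}\qquad\text{for all }y\in\{\pm1\}^n.
\end{equation}
For fixed weights $u_e\in[0,1]$, McDiarmid's inequality similarly gives, with probability at least $1-\e^{-n}$,
\begin{equation}\label{eq:overlap}
\Bigl|\sum_eu_e\bigl(b_{\pi e}b_{\sigma e}-\Ex b_{\pi e}b_{\sigma e}\bigr)\Bigr|\le n^{3/2}\log n\qquad\text{for all }\pi,\sigma\in S_n.
\end{equation}
Assume now that $\Delta_b\le n^{-1/5}$, and put $V=Mv(v-\Delta_a^2)$. Suppose that $\pi$ and $\sigma$ agree exactly on a set $A$ of $xn$ nodes. Then $\pi e=\sigma e$ for the pairs inside $A$ and for at most $n/2$ others. Also $|\sum_{i\in A}\xi_i|\le n\min(x,1-x)$. So \eqref{eq:square} and \eqref{eq:overlap}, with $u_e=v_e$, yield
\begin{equation}\label{eq:cov}
\Cov\bigl(\tilde H(\pi),\tilde H(\sigma)\mid b\bigr)=Vx^2+O\bigl(\Delta_an^2x^2(1-x)^2\bigr)+O(n^{9/5}).
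\end{equation}
Fix $b$ with this property. For each nonempty $\Sigma\subset S_n$, Bernstein's inequality and a union bound give, w.o.p.,
\begin{equation}\label{eq:union}
\max_{\Sigma}\tilde H\le\sqrt{2V\log|\Sigma|}+n^{4/3}.
\end{equation}

\begin{Lem}\label{lem:rem}
If $\Delta_a\to0$ and $\Delta_b\le n^{-1/5}$, then w.o.p.
\[
\max_\pi H(\pi)=\sqrt{2V\log n!}+\frac1\gamma\log\Bigl(\frac1{n!}\sum_\pi\e^{\gamma\bar H(\pi)}\Bigr)+o(\omega_n).
\]
\end{Lem}
\begin{proof}
Given $b$, the value $\bar H(\pi)$ is determined by the number of edges of $G'$ between the images of the two communities. So $\bar H$ has at most $M+1$ level sets. Let $\Sigma$ be one of them and put $\Lambda=\log|\Sigma|$. The set $\Sigma$ is invariant under precomposition with permutations that preserve $\xi$. Thus $|\Sigma|\ge2^{-n}n!$ and $\Lambda\ge n\log n-2n$. We show that \eqref{eq:union} is sharp up to $o(\omega_n)$.

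Fix a small $\eta>0$ and set $\Lambda'=\Lambda-\eta n$. Let $\Xi$ count the $\pi\in\Sigma$ with $\tilde H(\pi)\ge\sqrt{2V\Lambda'}$. By Cram\'er's moderate deviation theorem, each of these events has probability $\exp(-\Lambda'+O(n^{0.9}))$. Apply Bernstein's inequality to $\tilde H(\pi)+\tilde H(\sigma)$. By \eqref{eq:cov}, two of the events occur together with probability at most $\exp(-2\Lambda'/(1+\rho)+O(n^{0.9}))$, where $\rho=x^2+o(1)x^2(1-x)^2$. Since $2x^2/(1+x^2)=x-x(1-x)^2/(1+x^2)$, we have
\[
\frac{2\rho}{1+\rho}\le x-\frac{x(1-x)^2}3 .
\]
The fraction of $\sigma\in\Sigma$ that agree with a given $\pi$ at exactly $f=xn$ nodes is at most $n^{n-f}\e^{-\Lambda}$. By invariance, and a union bound over sets of $f$ nodes, it is also at most $\sum_{f_1+f_2=f}1/(f_1!f_2!)=2^f/f!$. Therefore
\[
\frac{\Ex\Xi^2}{(\Ex\Xi)^2}\le\e^{O(n^{0.9})}\sum_{f=0}^n\min\Bigl(\frac{2^f}{f!},\,n^{n-f}\e^{-\Lambda}\Bigr)\exp\Bigl(x\Lambda'\Bigl(1-\frac{(1-x)^2}3\Bigr)\Bigr).
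\]
If $x\ge1-\eta/4$, the logarithm of the summand is at most $(1-x)(n\log n-\Lambda)-x\eta n\le0$. The other summands are at most $(2n^{1-\eta^2/48})^f/f!$. Hence $\Prob(\Xi>0\mid b)\ge\exp(-n^{1-c})$ for some $c=c(\eta)>0$. McDiarmid's inequality for $\max_\Sigma\tilde H$ then shows that this maximum is at least $\sqrt{2V\Lambda'}-n^{3/2-c/3}$ w.o.p.

As $\eta$ is arbitrary, we get w.o.p., for all level sets at once,
\[
\max_\Sigma\tilde H=\sqrt{2V\log|\Sigma|}+o(\omega_n)=\sqrt{2V\log n!}+\gamma^{-1}\log(|\Sigma|/n!)+o(\omega_n).
\]
Add the value of $\bar H$ on $\Sigma$ and maximize over $\Sigma$. Replacing the largest of $M+1$ positive terms by their sum changes the logarithm by $O(\log n)$, which gives the formula.
\end{proof}

\subsection{Proof of the Free Energy Expansions}
Let $m(\pi)=\frac1n\sum_i\xi_i\xi_{\pi i}$. For uniform $\pi$ its law is hypergeometric, and each possible value $m$ satisfies
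\begin{equation}\label{eq:hyper}
(n+1)^{-2}\e^{-nI(m)}\le\frac{\#\{\pi:m(\pi)=m\}}{n!}\le(n+1)\,\e^{-nI(m)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
By \eqref{eq:coarse}, it suffices to evaluate the formula in Lemma~\ref{lem:rem}.

Suppose that $\Delta_a=\Delta_b=\Delta\le n^{-1/5}$. Then $\sqrt{2V\log n!}=T_n+o(\omega_n)$, and \eqref{eq:cut} gives $\gamma\bar H(\pi)=\frac12\gamma\Delta^2n^2m(\pi)^2+o(n)$. By \eqref{eq:hyper},
\begin{equation}\label{eq:cw}
\max_\pi H(\pi)=T_n+\frac n\gamma\max_m\Bigl(\frac{\gamma\Delta^2n}{2}\,m^2-I(m)\Bigr)+o(\omega_n),
\end{equation}
where $m$ ranges over the values of $m(\pi)$. Since $\gamma\Delta^2n=(1+o(1))(\Delta/\Delta_1)^2$, part 1 follows.

For part 2, take $\Delta_a=\Delta$ and $\Delta_b=0$. Expanding $\sqrt{1-\Delta^2/v}$ gives
\[
\sqrt{2V\log n!}=T_n-\beta^2\omega_n/4+o(\omega_n).
\]
Put $g=b/\sqrt v$ and $y=\xi\circ\pi^{-1}$. Since $\gamma\Delta\sqrt{vn}\to\beta$, \eqref{eq:cut} gives
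\[
\gamma\bar H(\pi)=\frac\beta{\sqrt n}\sum_{i<j}g_{ij}y_iy_j+o(n).
\]
For uniform $\pi$, the vector $y$ is uniform on the set $\mathcal B$ of sign vectors with zero sum. So we have the Sherrington--Kirkpatrick partition function restricted to $\mathcal B$. Its logarithm is within $o(n)$ of its mean w.o.p., by McDiarmid's inequality. Replacing the $g_{ij}$ by Gaussians one at a time changes that mean by $O(Mn^{-3/2})=o(n)$, as in \cite{CH}.

It remains to remove the restriction to $\mathcal B$. The cube $\{\pm1\}^n$ is covered by $n^2$ images of $\mathcal B$ under coordinatewise sign changes, as a random choice shows. With Gaussian disorder, the partition functions restricted to these images all have the same law. By Gaussian concentration, the restricted and unrestricted expected logarithms differ by $o(n)$. The second term in Lemma~\ref{lem:rem} is therefore $(\Fsk(\beta)+o(1))\,\omega_n$.
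\end{proof}

\section{The GW Distance below the Thresholds}\label{sec:fine}

In this section we prove Theorem~\ref{thm:fine}. We may assume that $\varepsilon<1$. Put
\[
\lambda=\gamma\Delta_a\Delta_bn,\qquad\lambda_a=\gamma^2v\Delta_a^2n,\qquad\lambda_b=\gamma^2v\Delta_b^2n .
\]
In case (I) we have $\lambda=\lambda_a=0$ and $\lambda_b\le1-\varepsilon$. In case (II) we have $\lambda\le1-\varepsilon$ and $\lambda_a=\lambda_b=o(1)$. In both cases $\Delta_a\le n^{-1/4}$ and $\Delta_b\le\Delta_2$.

\subsection{The Planted Model}
We now fix $\gamma$ precisely. Let $\varphi(z)=(1+z)\log(1+z)$, and let $x,y$ be independent centered Bernoulli$(p)$ variables. Then
\[
\Ex\varphi(\gamma xy)=\gamma^2v^2/2-\gamma^3v^2(1-2p)^2/6+O(\gamma^4).
\]
Let $\gamma$ be the small positive solution of $M\,\Ex\varphi(\gamma xy)=\log n!$, and put $\theta=\gamma v\sqrt n/2$. Then \eqref{eq:gamma} holds, and
\begin{equation}\label{eq:theta}
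M\gamma v^2=T_n+O(n^{0.6}),\qquad\theta^2=\log n-1+o(1).
\end{equation}
For a set $\mathcal F$ of pairs, let $W^{\mathcal F}_\pi=\prod_{e\in\mathcal F}(1+\gamma a_eb_{\pi e})$. We omit $\mathcal F$ when it contains all pairs.

For $x,y\in\{-p,1-p\}$ we can write $\log(1+\gamma xy)=c_0+c_1(x+y)+\gamma'xy$, with $c_1=O(\gamma^2)$ and $\gamma'=\gamma+O(\gamma^2)$. The definition of $\gamma$ says that $M(c_0+\gamma\gamma'v^2)=\log n!$. Thus
\[
\log(W_\pi/n!)=\gamma'\bigl(H(\pi)-M\gamma v^2\bigr)+c_1\sum_e(a_e+b_e).
\]
In particular $W$ and $H$ order the permutations in the same way. The event $\mathcal E=\{|\sum_e(a_e+b_e)|\le n^{5/4}\}$ has probability at least $1-\e^{-c\sqrt n}$. On it,
\begin{equation}\label{eq:WH}
\log(W_\pi/n!)=\gamma'\bigl(H(\pi)-T_n\bigr)+O(n^{0.3}).
\end{equation}
Also $\Ex W_\pi=\prod_e(1+\gamma\mu_e\nu_{\pi e})=\exp(\lambda nm(\pi)^2/2+O(1))$. By \eqref{eq:hyper},
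\begin{equation}\label{eq:first}
\sum_\pi\frac{\Ex W_\pi}{n!}\le Cn^2,\qquad\sum_{|m(\pi)|>n^{-1/20}}\frac{\Ex W_\pi}{n!}\le\e^{-cn^{0.9}}.
\end{equation}

\begin{Def}
The \emph{planted law} $\Q_\pi$ has density $W_\pi/\Ex W_\pi$ with respect to the law $\Prob$ of $(a,b)$.
\end{Def}

When working under $\Q=\Q_\pi$, we relabel $G'$ so that $\pi$ becomes the identity. The community vector of $G'$ becomes $\zeta=\xi\circ\pi$, with $\langle\xi,\zeta\rangle=nm(\pi)$. The pairs $(a_e,b_e)$ are then independent, and direct computation gives
\begin{equation}\label{eq:Qmom}
\begin{gathered}
\Ex_\Q b_e=\nu_e+O(\gamma\Delta_a),\qquad \Var_\Q(a_e\mid b)=v+O(n^{-1/4}),\\
\Ex_\Q[\tilde a_e\mid b]=\frac{\gamma v_eb_e}{1+\gamma\mu_eb_e}=\gamma vb_e+O(\gamma\Delta_a).
\end{gathered}
\end{equation}
Expand $\varphi(\gamma xy)$ in the functions $1$, $x+y$ and $xy$. The coefficients are $(\log n!)/M$, $O(\gamma^2)$ and $O(\gamma)$. Hence, with $c_2=O(\gamma^2)$ and $c_3=O(\gamma)$ independent of $e$,
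\begin{equation}\label{eq:Qlog}
\Ex_\Q\log(1+\gamma a_eb_e)=\frac{\log n!}M+c_2(\mu_e+\nu_e)+c_3\mu_e\nu_e+O(\gamma^2/n).
\end{equation}

Put $\rho_{ii}=1$ and $\rho_{ij}=\Delta_b\nu_{ij}/v$ for $i\ne j$. Let $\mathcal R$ be the event that $(a,b)$ and $(\tilde a,b)$ are regular and that
\begin{equation}\label{eq:rows}
\Bigl|\sum_lb_{il}b_{jl}-nv\rho_{ij}\Bigr|\le n^{0.6}\qquad\text{for all }i,j.
\end{equation}
This event is unaffected by the relabeling. By Lemma~\ref{lem:regular}, \eqref{eq:Qmom} and Hoeffding's inequality, it holds w.o.p.\ under $\Prob$, and under $\Q_\pi$ uniformly in $\pi$.

\subsection{A Gap around the Planted Permutation}
Let $\Phi$ be the standard normal distribution function. Since $\e^{5/4}/4<0.88$, we can fix $\delta>0$ with $\e^{5/4}\Phi(2\delta)^2<0.9$. Set
\[
s_0=\sqrt n\,\e^{-\delta\theta},\qquad s_1=n/\log^4n .
\]
The next lemma shows that rematching more than $s_0$ nodes is unprofitable. It is essential that $s_0$ lies below $\sqrt n$, since the final error will be about $s_0/\gamma$. A plain union bound diverges, by a factor of up to $\e^{5/4}$ per moved node. We recover a factor close to $1/4$ per node by treating separately the unusually poor matches, both old and new.

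\begin{Lem}\label{lem:gap}
If $|m(\pi)|\le n^{-1/20}$ and $s_0\le s\le s_1$, then
\[
\Q_\pi\bigl(\mathcal R\text{ holds, and some }\sigma\text{ with }h(\sigma,\pi)=s\text{ has }\gamma L_\pi(\sigma)\ge-s/100\bigr)\le\e^{-s/100}.
\]
\end{Lem}
\begin{proof}
Write $m=m(\pi)$ and relabel so that $\pi$ is the identity. If $S$ is the set of nodes moved by $\sigma$, then $L_\pi(\sigma)=\sum_{i\in S}\sum_la_{il}(b_{\sigma i,l}-b_{il})$.

\emph{Step 1: reduction to independent rows.} The part of this sum coming from $\mu$ is at most $2\Delta_a\sum_{j\in S}(|(b\xi)_j|+1)$ in absolute value. By \eqref{eq:Qmom}, $|\Ex_\Q(b\xi)_j|\le\Delta_b|m|n+n^{0.3}$. Apply Hoeffding's inequality to each of the at most $(2n)^s$ signed sums of $s$ coordinates of $b\xi$. Outside an event of probability $\e^{-s}$, every $S$ of size $s$ satisfies
\[
\sum_{j\in S}|(b\xi)_j|\le s\bigl(\Delta_b|m|n+2n^{0.6}\bigr).
\]
The part coming from $\mu$ is then $o(s/\gamma)$, because $\lambda|m|\to0$ and $\gamma\Delta_an^{0.6}\to0$. In the part coming from $\tilde a$, regularity bounds the terms with $l\in S$ by $Cs^{3/2}\log n=o(s/\gamma)$. Therefore
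\begin{equation}\label{eq:LX}
\gamma L_\pi(\sigma)=2\theta\sum_{i\in S}\bigl(X^S_{i,\sigma i}-X^S_{ii}\bigr)+o(s),\qquad
X^S_{ij}:=\frac1{v\sqrt n}\sum_{l\notin S}\tilde a_{il}b_{jl}-\theta .
\end{equation}
From now on we condition on a matrix $b$ satisfying \eqref{eq:rows}, and $\Ex$ is the conditional expectation under $\Q$. The rows $(X^S_{ij})_j$, for $i\in S$, are independent.

\emph{Step 2: one row.} Let $|S|\le s_1$, $i\in S$ and $j\neq i$, and put $\rho=\rho_{ij}$. A Taylor expansion using \eqref{eq:Qmom} and \eqref{eq:rows} gives, uniformly for $|x|,|y|\le2\theta$,
\begin{equation}\label{eq:mgf}
\log\Ex\exp\bigl(x(X^S_{ii}+\theta)+y(X^S_{ij}+\theta)\bigr)=2\theta(x+\rho y)+\frac{x^2+2\rho xy+y^2}2+o(1).
\end{equation}
Indeed, the error is $O(\theta^2s_1/n+\theta^2n^{-1/4}+\theta^3n^{-1/2})$. Taking $(x,y)=(-\theta,0)$ and using \eqref{eq:theta}, we get
\begin{equation}\label{eq:z}
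\Ex\,\e^{-\theta(X^S_{ii}+2\delta)}\le z:=\frac{2\e^{-2\delta\theta}}{\sqrt n},\qquad\text{where}\quad\frac{nz}s\le2\e^{-\delta\theta}\to0 .
\end{equation}
Since $\Delta_b\le\Delta_2$, we have $|\rho|\theta^2\le1/4$. Taking $(x,y)=(-\theta,\theta)$ gives
\[
\Ex\,\e^{\theta(X^S_{ij}-X^S_{ii})}=\e^{-\theta^2(1-\rho)+o(1)}\le(\e^{5/4}+o(1))/n .
\]
Tilt the law by this exponential. By \eqref{eq:mgf}, the tilted logarithmic moment generating function of $(X^S_{ii},X^S_{ij})$ at a fixed point $(x,y)$ is
\[
\rho\theta(x+y)+(x^2+2\rho xy+y^2)/2+o(1).
\]
As $\rho\theta\to0$, the tilted law converges to that of two independent standard Gaussians, uniformly in $b,S,i,j$. Let $\chi(x)=1$ for $x\ge-2\delta$ and $\chi(x)=10^{-3}$ otherwise. The choice of $\delta$ gives
\begin{equation}\label{eq:091}
\Ex\Bigl[\chi(X^S_{ii})\,\one_{\{X^S_{ij}\ge-2\delta\}}\,\e^{\theta(X^S_{ij}-X^S_{ii})}\Bigr]\le\frac{0.91}n .
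\end{equation}

\emph{Step 3: few old matches are poor.} Suppose that some $S$ of size $s$ contains a set $S'$ of $u=\lceil s/1000\rceil$ nodes with $X^S_{ii}<-2\delta$. By regularity, $\theta\sum_{i\in S'}(X^{S'}_{ii}-X^S_{ii})=o(s)$. So
\[
\prod_{i\in S'}\e^{-\theta(X^{S'}_{ii}+2\delta)}\ge\e^{-o(s)}.
\]
This condition involves only $S'$. By \eqref{eq:z} and Markov's inequality, it holds for some $S'$ with probability at most $\e^{o(s)}(\e nz/u)^u\le\e^{-s}$. We may therefore assume that $\prod_{i\in S}\chi(X^S_{ii})\ge10^{-3s/1000}\ge\e^{-s/100}$ for every $S$ of size $s$.

\emph{Step 4: forgetting the poor new matches.} Suppose that $\gamma L_\pi(\sigma)\ge-s/100$, and let $S_+=\{i\in S:X^S_{i,\sigma i}\ge-2\delta\}$. By \eqref{eq:LX} and Step 3,
\[
\prod_{i\in S_+}\chi(X^S_{ii})\,\one_{\{X^S_{i,\sigma i}\ge-2\delta\}}\,\e^{\theta(X^S_{i,\sigma i}-X^S_{ii})}\prod_{i\in S\setminus S_+}\e^{-\theta(X^S_{ii}+2\delta)}\ \ge\ \e^{-s/50}.
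\]
The left side depends only on $S$, $S_+$ and the injection $\sigma|_{S_+}$, which has no fixed point. With $j=|S\setminus S_+|$, there are at most $\binom ns\binom sj s!/j!\le n^ss^j/(j!)^2$ such triples. By independence, \eqref{eq:z} and \eqref{eq:091}, the expectations of the left side sum to at most
\[
\sum_{j=0}^s0.91^{s-j}\,\frac{(snz)^j}{(j!)^2}\le0.91^s\exp\bigl(2\sqrt{2snz}\bigr)=0.91^s\,\e^{o(s)}.
\]
By Markov's inequality, such a $\sigma$ exists with probability at most $\e^{-s/20}$. Adding the two exceptional probabilities $\e^{-s}$ proves the lemma.
\end{proof}

\subsection{Proof of the Upper Bound}
We use Lemma~\ref{lem:gap} to show that an optimal coupling lies close to a permutation, and then improve that permutation twice.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:fine}]
By \eqref{eq:WH}, \eqref{eq:first} and Markov's inequality, w.o.p.
\begin{equation}\label{eq:permup}
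\gamma\bigl(H(\pi)-T_n\bigr)\le Cn^{0.3}\qquad\text{for all }\pi\in S_n.
\end{equation}
Define $D(\pi)=\max\{s_0,\,400\gamma(T_n-H(\pi))\}$, and call $\pi$ \emph{near-optimal} if $D(\pi)\le n^{0.8}$. On $\mathcal E$, the inequality $D(\pi)\le s$ implies $W_\pi/n!\ge\e^{-s/200}$. By \eqref{eq:first}, w.o.p.\ every near-optimal $\pi$ therefore has $|m(\pi)|\le n^{-1/20}$. We claim that w.o.p., for every near-optimal $\pi$,
\begin{equation}\label{eq:neg}
\gamma L_\pi(\sigma)<-h(\sigma,\pi)/100\qquad\text{whenever }D(\pi)\le h(\sigma,\pi)\le s_1.
\end{equation}
Indeed, by Lemma~\ref{lem:gap}, a failure on $\mathcal E\cap\mathcal R$ with $h(\sigma,\pi)=s$ and $|m(\pi)|\le n^{-1/20}$ has probability at most
\[
\e^{s/200}\sum_\pi\frac{\Ex W_\pi}{n!}\,\e^{-s/100}\le Cn^2\e^{-s/200},
\]
and we can sum over $s\ge s_0$. The rest of the proof is deterministic.

Fix a near-optimal $\pi$ and write $D=D(\pi)$. We show that
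\begin{equation}\label{eq:lin}
\gamma L_\pi(P)\le\frac{2D-h(P,\pi)}{200}\qquad\text{for all }P\in\Pi_n .
\end{equation}
Both sides are affine, so it suffices to treat a permutation $\sigma$. Let $s=h(\sigma,\pi)$. If $s<D$, then \eqref{eq:taylor}, \eqref{eq:quad} and \eqref{eq:permup} give $\gamma L_\pi(\sigma)\le D/400+o(D)$. If $D\le s\le s_1$, use \eqref{eq:neg}. If $s>s_1$, list the nodes moved by $\pi^{-1}\sigma$ cycle by cycle, in cyclic order, and cut the list into blocks of lengths between $s_1/3$ and $s_1$. In each block, close up the at most two incomplete cycles. This gives permutations $\sigma_j$ that agree with $\pi$ off the $j$th block, and with $\sigma$ on all but two of its nodes. The entries of $a\pi b$ are bounded by $n$, so $L_\pi(\sigma)\le\sum_j(L_\pi(\sigma_j)+4n)$. Since $\gamma n=o(s_1)$, \eqref{eq:neg} gives $\gamma L_\pi(\sigma)\le-s/200$. This proves \eqref{eq:lin}.

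Combining \eqref{eq:lin} with \eqref{eq:taylor}, \eqref{eq:quad} and Lemma~\ref{lem:reduce}, we obtain
\begin{equation}\label{eq:basin}
\gamma\bigl(\hat H(P)-H(\pi)\bigr)\le\frac{4D(\pi)-h(P,\pi)}{400}\qquad\text{if }h(P,\pi)\le n^{0.9}.
\end{equation}

Let $P^*$ maximize $\hat H$. We may assume that $H^*=\hat H(P^*)\ge T_n$. Lemma~\ref{lem:round} gives a path from $P^*$ to a permutation $\pi_1$ along which $\hat H\ge H^*-n^{1.26}$. In particular $D(\pi_1)\le n^{0.77}$. If $h(P^*,\pi_1)>n^{0.8}$, then some $P$ on the path has $n^{0.8}\le h(P,\pi_1)\le2n^{0.8}$. For this $P$, \eqref{eq:basin} gives $\hat H(P)\le H(\pi_1)-n^{1.29}\le H^*-n^{1.29}$, a contradiction. Hence $h(P^*,\pi_1)\le n^{0.8}$.

Now let $\pi$ be any near-optimal permutation with $h(P^*,\pi)\le n^{0.8}$. Since $\hat H(P^*)\ge H(\pi)$, \eqref{eq:basin} gives $h(P^*,\pi)\le4D(\pi)$. Choose a permutation $\sigma$ that maximizes $L_\pi$ on $\Pi_n$. Then $L_\pi(\sigma)\ge0$, so $h(\sigma,\pi)\le2D(\pi)$ by \eqref{eq:lin}. Also $L_\pi(\sigma)\ge L_\pi(P^*)$. Thus \eqref{eq:taylor}, \eqref{eq:quad} and Lemma~\ref{lem:reduce} give
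\[
H^*-H(\sigma)\le C\,D(\pi)^{3/2}\log n,\qquad h(P^*,\sigma)\le6D(\pi).
\]
Applied to $\pi_1$, this produces $\pi_2$ with $D(\pi_2)\le n^{0.656}$ and $h(P^*,\pi_2)\le n^{0.8}$. Applied to $\pi_2$, it produces $\pi_3$ with $H^*\le H(\pi_3)+n^{0.99}$. By \eqref{eq:permup}, $H^*\le T_n+2n^{0.99}$.
\end{proof}

\subsection{Proof of the Lower Bound}
We need a second moment estimate, an extension of the gap to large distances, and a way to amplify small probabilities.

\begin{Lem}\label{lem:second}
If $\pi\mathcal F=\sigma\mathcal F$, then
\[
\log\Ex[W^{\mathcal F}_\pi W^{\mathcal F}_\sigma]\le n^{0.26}+\sum_{e\in\mathcal F}\Bigl[\gamma\mu_e(\nu_{\pi e}+\nu_{\sigma e})+\gamma^2v\bigl(\mu_e\mu_{\sigma^{-1}\pi e}+\nu_{\pi e}\nu_{\sigma e}\bigr)+\gamma^2\one_{\{\pi e=\sigma e\}}\Bigr].
\]
\end{Lem}
\begin{proof}
For $|x|,|y|\le1$,
\begin{align*}
\Ex(1+\gamma a_ex)(1+\gamma a_ey)&=(1+\gamma\mu_ex)(1+\gamma\mu_ey)+\gamma^2v_exy\\
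&\le(1+\gamma\mu_ex)(1+\gamma\mu_ey)\exp\bigl(\gamma^2v_exy+C\gamma^3\Delta_a\bigr).
\end{align*}
After integrating out $a$, it remains to bound $\Ex[J\e^{\gamma^2\Gamma}]$, where
\[
J=\prod_{e\in\pi\mathcal F}(1+\gamma\mu_{\pi^{-1}e}b_e)(1+\gamma\mu_{\sigma^{-1}e}b_e),\qquad\Gamma=\sum_{e\in\mathcal F}v_eb_{\pi e}b_{\sigma e}.
\]
By independence and \eqref{eq:square},
\[
\log\Ex J\le\sum_{e\in\mathcal F}\bigl[\gamma\mu_e(\nu_{\pi e}+\nu_{\sigma e})+\gamma^2v\mu_e\mu_{\sigma^{-1}\pi e}\bigr]+O(\gamma^2\Delta_a^2\Delta_bM).
\]
Under the law tilted by $J$, the $b_e$ are independent with means $\nu_e+O(\gamma\Delta_a)$. The tilted mean of $\Gamma$ is therefore at most
\[
\sum_{e\in\mathcal F}\bigl[v\nu_{\pi e}\nu_{\sigma e}+\one_{\{\pi e=\sigma e\}}\bigr]+O\bigl((\Delta_a\Delta_b^2+\gamma\Delta_a)M\bigr).
\]
Since $\Gamma$ has bounded differences, the logarithm of the tilted mean of $\e^{\gamma^2\Gamma}$ is at most $\gamma^2$ times this quantity, plus $O(\gamma^4M)$. Either $\Delta_a=0$ or $\Delta_a=\Delta_b\le n^{-1/4}$, so every error term is $O(n^{1/4}\log^2n)$.
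\end{proof}

\begin{Lem}\label{lem:isolated}
Fix $\eta\in(0,1)$. Uniformly over $\pi$ with $|m(\pi)|\le n^{-1/20}$, the following holds w.o.p.\ under $\Q_\pi$: every $\sigma$ with $s_0\le h(\sigma,\pi)\le(1-\eta)n$ has $H(\sigma)<H(\pi)$.
\end{Lem}
\begin{proof}
For $s=h(\sigma,\pi)\le s_1$, combine Lemma~\ref{lem:gap} with \eqref{eq:taylor} and \eqref{eq:quad}. For $s>s_1$, relabel so that $\pi$ is the identity. Let $\mathcal F$ consist of the pairs that meet the set $S$ of moved nodes. Then $W_\sigma/W_\pi=W^{\mathcal F}_\sigma/W^{\mathcal F}_\pi$.

We have $|\mathcal F|\le sn$, at most $s/2$ pairs in $\mathcal F$ are fixed by $\sigma$, and $\lambda,\lambda_a,\lambda_b\le1$. By Lemma~\ref{lem:second},
\[
\Ex_\Q W^{\mathcal F}_\sigma=\Ex[W^{\mathcal F}_\pi W^{\mathcal F}_\sigma]/\Ex W^{\mathcal F}_\pi\le\e^{Cs}.
\]
There are at most $n^s$ choices of $\sigma$. So w.o.p.\ all of them satisfy $\log W^{\mathcal F}_\sigma\le s\log n+(C+1)s$.

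On the other hand $|\mathcal F|=s(2n-s-1)/2$, so \eqref{eq:Qlog} gives $\Ex_\Q\log W^{\mathcal F}_\pi\ge(1+\eta-o(1))s\log n$. By Hoeffding's inequality, $\log W^{\mathcal F}_\pi\ge(1+\eta/2)s\log n$ except with probability $\e^{-cs\log n}$. There are only $\binom ns\le(\e\log^4n)^s$ sets $S$, so a union bound finishes the proof.
\end{proof}

In the rest of this section we regard $a$ and $b$ as vectors in $\R^M$. We use Talagrand's convex distance inequality \cite{TalConc} in the following form. Let $A,B$ be subsets of a finite product probability space. Suppose that for each $x\in B$ there is a unit vector $\alpha\ge0$ with $\sum_{e:x_e\ne x'_e}\alpha_e\ge r$ for all $x'\in A$. Then $\Prob(A)\Prob(B)\le\e^{-r^2/4}$.

\begin{Lem}\label{lem:boost}
Let $\mathcal S(t,u)$ be the event that some convex combination $\mathcal T$ of the operators $b\mapsto(b_{\pi e})_e$ satisfies
\[
\langle a,\mathcal Tb\rangle\ge t,\qquad\|\mathcal Tb\|\le u,\qquad\|\mathcal T^\top a\|\le u .
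\]
If $\Prob(\mathcal S(t,n^{0.8}))\ge\exp(-n^{0.3})$, then $\max_\pi H(\pi)\ge t-6n^{0.96}$ w.o.p.
\end{Lem}
\begin{proof}
Put $u=n^{0.8}$, $r=n^{0.16}$ and $p_0=\frac12\exp(-n^{0.3})$. Let $B_0$ be the set of $b$ for which $\Prob(\mathcal S(t,u)\mid b)\ge p_0$. Then $\Prob(B_0)\ge p_0$.

Fix $b\in B_0$. Suppose that $(a,b)\in\mathcal S(t,u)$ with witness $\mathcal T$, and set $\alpha_e=|(\mathcal Tb)_e|/u+1/n$. Then $\|\alpha\|\le2$. If $\sum_{e:a_e\ne a'_e}\alpha_e\le2r$, then $\langle a',\mathcal Tb\rangle\ge t-2ru$ and $\|a-a'\|\le\sqrt{2rn}\le u$. Since $\mathcal T$ is a contraction, this implies $(a',b)\in\mathcal S(t-2ru,2u)$. By Talagrand's inequality, $\mathcal S(t-2ru,2u)$ fails with conditional probability at most $\e^{-r^2/4}/p_0\le\exp(-n^{0.31})$.

By Fubini's theorem and Markov's inequality, w.o.p.\ the vector $a$ therefore satisfies $\Prob(\mathcal S(t-2ru,2u)\mid a)\ge p_0/2$. For such $a$, repeat the argument with the roles of $a$ and $b$ exchanged. We find that $\mathcal S(t-6ru,4u)$ holds w.o.p. Finally, $\langle a,\mathcal Tb\rangle\le\max_\pi H(\pi)$.
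\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:fine}]
Let $K=s_0\log^2n$, and let $\eta>0$ be a small constant chosen below. Call $\pi$ \emph{selected} if $|m(\pi)|\le n^{-1/3}$, the conclusion of Lemma~\ref{lem:isolated} holds for $\pi$, and
\begin{equation}\label{eq:window}
-2K\le\log(W_\pi/n!)\le-K .
\end{equation}
Let $w_\pi=W_\pi/n!$ if $\pi$ is selected and $w_\pi=0$ otherwise. Put $\Xi=\sum_\pi w_\pi$.

\emph{First moment.} Let $|m(\pi)|\le n^{-1/3}$, which is true for most $\pi$. Under $\Q_\pi$, the variable $\log(W_\pi/n!)$ has mean $O(n^{1/3})$ by \eqref{eq:Qlog}, and standard deviation of order $\gamma n$. The Berry--Esseen theorem applies with error $O(1/n)$. So \eqref{eq:window} has probability at least $cK/(\gamma n)=n^{-o(1)}$. With Lemma~\ref{lem:isolated} and $\Ex W_\pi\ge c$, this gives $\Ex\Xi\ge n^{-1/2}$.

\emph{Second moment.} For a pair $(\pi,\sigma)$ let
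\[
f=n-h(\pi,\sigma),\qquad m_a=m(\sigma^{-1}\pi),\qquad m_b=m(\sigma\pi^{-1}).
\]
Call the pair \emph{close} if $f>n^{0.6}$ or $|m_b|>n^{-1/5}$. Let $\Xi'$ be the sum of $w_\pi w_\sigma$ over close pairs. We claim that
\begin{equation}\label{eq:moments}
\Ex\Xi^2\le\exp(n^{0.27}),\qquad\Ex\Xi'\le\exp(-n^{0.4}).
\end{equation}
By \eqref{eq:window}, the pairs with $h(\pi,\sigma)<s_0$ contribute at most $n^{s_0+1}\e^{-K}\,\Xi$. This has mean at most $\e^{-K/2}$ by \eqref{eq:first}. The pairs with $s_0\le h(\pi,\sigma)\le(1-\eta)n$ contribute nothing, since each of two selected permutations would have a strictly larger value of $H$ than the other. For the remaining pairs $f<\eta n$, and Lemma~\ref{lem:second} gives
\[
\Ex[W_\pi W_\sigma]\le\exp\Bigl(\frac n2\bigl[\lambda m(\pi)^2+\lambda m(\sigma)^2+\lambda_am_a^2+\lambda_bm_b^2\bigr]+\gamma^2f^2+2n^{0.26}\Bigr).
\]
We average this over independent uniform $\pi,\sigma$ by H\"older's inequality. Use the exponent $1/(1-\varepsilon/2)$ for the factor containing $m_b$ in case (I), and for the factor containing the independent variables $m(\pi),m(\sigma)$ in case (II). Use the exponent $8/\varepsilon$ for each of the at most four other factors. For $\Xi'$ these include the indicator of closeness.

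By \eqref{eq:hyper}, the factors containing $m(\pi)$, $m(\sigma)$, $m_a$ or $m_b$ have norm $n^{O(1)}$. The probability of $f$ agreements is at most $1/f!$. For $2\le f<\eta n$ we have $f\log n/n\le2\eta\log f$. So for small $\eta$ we have $(8/\varepsilon)\gamma^2f^2\le\frac12f\log f$ in this range, and $\e^{\gamma^2f^2}\one_{\{f<\eta n\}}$ has bounded norm. Finally, a uniform pair is close with probability at most $\exp(-cn^{0.6})$. This proves \eqref{eq:moments}.

\emph{Amplification.} By the Paley--Zygmund and Markov inequalities, the following hold together with probability at least $\exp(-n^{0.3})$: the bounds $\Xi\ge1/n$ and $\Xi'\le n^{-4}$, the event $\mathcal E$, and \eqref{eq:overlap} with unit weights for both $a$ and $b$. On this event let $\mathcal T$ be the convex combination with weights $w_\pi/\Xi$. By \eqref{eq:WH} and \eqref{eq:window}, $\langle a,\mathcal Tb\rangle\ge T_n-3K/\gamma$.

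The close pairs have total weight $\Xi'/\Xi^2\le n^{-2}$. For any other pair, both $\sum_eb_{\pi e}b_{\sigma e}$ and $\sum_ea_{\pi^{-1}e}a_{\sigma^{-1}e}$ are at most
\[
n^2(\Delta_b^2m_b^2+\Delta_a^2)+f^2+n+n^{3/2}\log n=o(n^{1.6}).
\]
Hence $\|\mathcal Tb\|$ and $\|\mathcal T^\top a\|$ are at most $n^{0.8}$. Lemma~\ref{lem:boost} now gives, w.o.p.,
\[
H^*\ge\max_\pi H(\pi)\ge T_n-3K/\gamma-6n^{0.96}\ge T_n-n\,\e^{-(\delta/2)\sqrt{\log n}}.\qedhere
\]
\end{proof}

\section{Phase Transitions of GW-$k$-NN on Random Graphs}\label{sec:risk}

In this section we deduce Theorem~\ref{thm:risk}. Denote the training data by $(G_j,Y_j)_{j\le N}$. Since $N\le n^{O(1)}$, a statement that holds w.o.p.\ for one pair of graphs holds w.o.p.\ for the test graph and all $G_j$ at once. We first show that ranking by edge count yields a fair vote, and that this ranking tolerates the error in Theorem~\ref{thm:fine}.

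\begin{Lem}\label{lem:hubs}
Let $p,k,N$ be as in Theorem~\ref{thm:risk}, and suppose that $k\Delta^2\log N\to0$. Put
\[
z_j=\operatorname{sign}(1-2p)\,\frac{|G_j|-pM}{\sqrt{vM}},\qquad w=C\e^{-c\sqrt{\log n}},
\]
for any fixed $c,C>0$. With probability $1-o(1)$, the $k$th and $(k+1)$st smallest $z_j$ differ by more than $w$. The majority label of the $k$ smallest is $1$ with probability $1/2+o(1)$.
\end{Lem}
\begin{proof}
Let $\kappa=3\sqrt{\log N}$. By Bernstein's inequality, $\max_j|z_j|\le\kappa$ with probability $1-o(1)$. Given $Y_j=0$, the variable $z_j$ has mean $0$ and variance $1$. Given $Y_j=1$, it has mean $O(\Delta)$ and variance $1+O(\Delta^2+1/n)$. The local limit theorem for moderate deviations shows that, for both labels $y$ and every possible value $z$ with $|z|\le\kappa+1$,
\begin{equation}\label{eq:llt}
\Prob(z_j=z\mid Y_j=y)=\frac{\e^{-z^2/2}}{\sqrt{2\pi vM}}\bigl(1+O(\Delta\kappa+n^{-1/2})\bigr).
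\end{equation}
Condition on values $z_1,\dots,z_N\in[-\kappa,\kappa]$. The labels are then independent, and each has bias $o(k^{-1/2})$. By Pinsker's inequality, any $k$ of them are within $o(1)$ in total variation of $k$ fair coins. Since $k$ is odd, the second assertion follows.

For the first assertion, let $\Psi(z)=\Prob(z_1<z)$. Comparing $[z,z+w]$ with $[z-1/\kappa,z)$ in \eqref{eq:llt} gives
\[
\Prob(z\le z_1\le z+w)\le Cw\kappa\,\Psi(z)\qquad(|z|\le\kappa).
\]
Let $\alpha=k\log n/N$, and call $z$ \emph{low} if $\Psi(z)\le\alpha$. Each $z_j$ is low with probability at least $\min(\alpha,1)$, so the $k$ smallest are low with probability $1-o(1)$. By the last display, $z_j$ is low and lies in $[-\kappa,\kappa]$ with probability at most $2\alpha$. The expected number of pairs $i\ne j$ with such a $z_j$ and with $z_i\in[z_j,z_j+w]$ is thus at most $Cw\kappa(N\alpha)^2=Cw\kappa(k\log n)^2$, which tends to $0$.
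\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Let $G$ be the test graph.

\emph{Errors tending to $1/2$.} Consider either test class in part 1, or test class $0$ in part 2 under its extra condition. Then $k\Delta^2\log N\to0$. As $H^*$ is symmetric, Theorem~\ref{thm:fine} applies to $(G,G_j)$ for both values of $Y_j$. By \eqref{eq:score}, w.o.p.
\[
\frac{n^2}2\GW_q^q(G,G_j)=A(G)+|1-2p|\sqrt{vM}\,z_j+O\bigl(n\e^{-c\sqrt{\log n}}\bigr)\qquad\text{for all }j,
\]
where $A(G)$ does not depend on $j$. By Lemma~\ref{lem:hubs}, with probability $1-o(1)$ the $k$ nearest neighbors are the graphs with the $k$ smallest $z_j$. Their vote is asymptotically fair.

\emph{Errors tending to $0$.} W.o.p.\ all edge counts are $pM+o(\omega_n)$. With probability $1-o(1)$ each class has at least $k$ training graphs. So it suffices to show that the scores $H^*(G,G_j)$ in the correct class exceed those in the wrong class by $c\,\omega_n$. Passing to subsequences, we may assume that $\Delta/\Delta_1$ and $\Delta/\Delta_2$ converge in $[0,\infty]$, and that $\Delta\le n^{-1/5}$ holds always or never.

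For two graphs of different classes, we claim that $H^*\le T_n+o(\omega_n)$, and that $H^*\le T_n-c\,\omega_n$ if $\Delta\ge(1+\varepsilon)\Delta_2$. If $\Delta/\Delta_2$ has a finite limit, this follows from Theorem~\ref{thm:free}. If $\Delta/\Delta_2\to\infty$, take $\Delta_a=\Delta$ and $\Delta_b=0$. Then \eqref{eq:coarse}, \eqref{eq:cut} and \eqref{eq:union} give
\[
H^*\le\sqrt{2V\log n!}+\Delta n^{3/2}+o(\omega_n)\le T_n-\bigl(\tfrac14-o(1)\bigr)(\Delta/\Delta_2)^2\,\omega_n .
\]

For two graphs of class $1$, we claim that $H^*\ge T_n+c\,\omega_n$ if $\Delta\ge(1+\varepsilon)\Delta_1$. If $\Delta\le n^{-1/5}$, this follows from \eqref{eq:cw}. Otherwise, w.o.p.
\[
H^*\ge H(\mathrm{id})\ge\Delta^2M-n\log n\ge n^{8/5}/3 .
\]
For two graphs of class $0$ we have $H^*=T_n+o(\omega_n)$. These estimates give $\err_1\to0$ when $\Delta\ge(1+\varepsilon)\Delta_1$, and $\err_0\to0$ when $\Delta\ge(1+\varepsilon)\Delta_2$.

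\emph{The Bayes risk.} By \eqref{eq:cut}, the statistic $\max_{y\in\{\pm1\}^n}\sum_{i<j}y_iy_ja_{ij}$ is w.o.p.\ at most $n^{3/2}$ in class $0$ and at least $\Delta M-n^{3/2}$ in class $1$. It separates the classes when $\Delta\sqrt n\to\infty$.
\end{proof}

\section{Comparison with Numerical Experiments}\label{sec:num}

We ran no new experiments. Table~\ref{tab:exp} evaluates the two thresholds for the synthetic datasets of \cite{HFM}, which have $n=100$, next to the accuracies reported there.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
Dataset & $p$ & $\Delta$ & $\Delta_1$ & $\Delta_2$ & Accuracy (paths) & Accuracy (adjacency)\\
\hline
ERSBM1 & $0.10$ & $0.05$ & $0.046$ & $0.070$ & $62\%$ & $55\%$\\
\hline
ERSBM2 & $0.25$ & $0.20$ & $0.066$ & $0.101$ & $100\%$ & $99\%$\\
\hline
\end{tabular}
\caption{The thresholds at $n=100$ and the GW-$k$-NN accuracies reported in \cite{HFM}.}
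\label{tab:exp}
\end{table}

The first dataset lies near $\Delta_1$, where the limiting accuracy passes from $50\%$ to $75\%$. The second lies well above $\Delta_2$. This agreement is only suggestive, since our error terms decay slowly and numerical GW solvers need not find a global optimum.

\section{Conclusions}

The GW distance between two large random graphs is governed by a competition between aligning their communities and aligning their noise. For two balanced communities we have located both thresholds of this competition. Below the first one, GW-$k$-NN selects the sparsest training graphs (the densest if $p>1/2$), even when the communities are easy to detect. Several questions remain.

\begin{itemize}
\item For $p=1/2$ the edge counts drop out of \eqref{eq:score}. What is the risk below the thresholds in this case? This requires the fluctuations of $H^*$ itself.
\item For fixed $n$, GW-$k$-NN is consistent as $N\to\infty$, because there are finitely many graphs. How many training graphs does it need when $n^{-1/2}\ll\Delta\ll\Delta_1$?
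\item How do the thresholds change for sparse graphs, for the fused distance with node features, and for the couplings returned by polynomial-time solvers?
\end{itemize}

\begin{thebibliography}{99}\small

\bibitem{ALR} M. Aizenman, J. L. Lebowitz and D. Ruelle. Some rigorous results on the Sherrington--Kirkpatrick spin glass model. \emph{Comm. Math. Phys.} 112, 1987.

\bibitem{AFK} S. Arora, A. Frieze and H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. \emph{Math. Program.} 92, 2002.

\bibitem{BS} B. Bollob\'as and A. Scott. Intersections of random hypergraphs and tournaments. \emph{European J. Combin.} 44, 2015.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{BGG} J. Breitung, T. Gervens and M. Grohe. Graph similarity meets optimal transport. arXiv:2611.05048.

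\bibitem{CH} P. Carmona and Y. Hu. Universality in Sherrington--Kirkpatrick's spin glass model. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42, 2006.

\bibitem{CVZ} C. Chekuri, J. Vondr\'ak and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. \emph{FOCS}, 2010.

\bibitem{Comets} F. Comets. A spherical bound for the Sherrington--Kirkpatrick model. \emph{Ast\'erisque} 236:103--108, 1996.

\bibitem{DM} A. D'Ascenzo and R. Michielan. Maximum edge overlap between independent random regular graphs. arXiv:2610.41735.

\bibitem{Derrida} B. Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B} 24, 1981.

\bibitem{DDG} J. Ding, H. Du and S. Gong. A polynomial-time approximation scheme for the maximal overlap of two independent Erd\H{o}s--R\'enyi graphs. \emph{Random Structures Algorithms} 65, 2024.

\bibitem{DWXY} J. Ding, Y. Wu, J. Xu and D. Yang. The planted matching problem: sharp threshold and infinite-order phase transition. \emph{Probab. Theory Related Fields} 187, 2023.

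\bibitem{DGH} H. Du, S. Gong and R. Huang. The algorithmic phase transition of random graph alignment problem. arXiv:2307.06590.

\bibitem{Frieze} A. M. Frieze. On the independence number of random graphs. \emph{Discrete Math.} 81, 1990.

\bibitem{GT} F. Guerra and F. L. Toninelli. The thermodynamic limit in mean field spin glass models. \emph{Comm. Math. Phys.} 230, 2002.

\bibitem{HFM} K. Hohmeier, N. Fraiman and C. Moosm\"uller. $k$-nearest neighbors in Gromov--Wasserstein space. arXiv:2606.10295.

\bibitem{MNS} J. Ma, H. Naves and B. Sudakov. Discrepancy of random graphs and hypergraphs. \emph{Random Structures Algorithms} 47, 2015.

\bibitem{Memoli} F. M\'emoli. Gromov--Wasserstein distances and the metric approach to object matching. \emph{Found. Comput. Math.} 11, 2011.

\bibitem{Pestov} V. G. Pestov. Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III. arXiv:2512.17058.

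\bibitem{Petrov} V. V. Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.

\bibitem{Pikhurko} O. Pikhurko. An analytic approach to stability. \emph{Discrete Math.} 310, 2010.

\bibitem{Ponnoprat} D. Ponnoprat. Universal consistency of Wasserstein $k$-NN classifier: negative and positive results. arXiv:2009.04651.

\bibitem{Hubs} M. Radovanovi\'c, A. Nanopoulos and M. Ivanovi\'c. Hubs in space: popular nearest neighbors in high-dimensional data. \emph{J. Mach. Learn. Res.} 11, 2010.

\bibitem{TalConc} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81, 1995.

\bibitem{TalBook} M. Talagrand. \emph{Spin Glasses: A Challenge for Mathematicians}. Springer, 2003.

\bibitem{TalParisi} M. Talagrand. The Parisi formula. \emph{Ann. of Math.} 163, 2006.

\bibitem{WXY} Y. Wu, J. Xu and S. H. Yu. Testing correlation of unlabeled random graphs. \emph{Ann. Appl. Probab.} 33, 2023.

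\end{thebibliography}

\end{document}
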